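# With auxiliary variables, every enumerable family of sound rules of probabilistic independence follows from finitely many sound rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-graphoid rules do not suffice for reasoning about probabilistic independence, and a growing list of further rules has been proved with the multiinformation function. Bolt asked whether the number of generalized rules that this method yields is limited. In this paper it is shown that finitely many rules suffice once a derivation may introduce auxiliary variables. First, the rules provable by multiinformation are exactly those derivable from the semi-graphoid rules, read for overlapping sets, and three short extension rules. This system is valid for polymatroids, although its auxiliary variables need not exist for a given distribution. Secondly, a fixed finite system is constructed whose rules do hold for all distributions with finite ranges. Over this system, every recursively enumerable family of rules follows from a single rule without auxiliary variables, which is sound if and only if the family is. For families with disjoint triplets, the second result holds with disjoint triplets throughout.

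*Keywords:* Probabilistic independence; Rules of probabilistic independence; Semi-graphoid rules; Multiinformation; Auxiliary variables

## 1. Introduction

Much of the theory of probabilistic independence is concerned with rules by which independence statements follow from other ones. The semi-graphoid rules [19] were once conjectured to be complete. Studený found further rules by means of the multiinformation function [20,22], and he showed that one infinite family of them cannot be derived from finitely many sound rules [21]. Such families, in which the number of variable sets is a parameter, are called generalized rules. Bolt and van der Gaag [3] gave five of them. Bolt [2] added two more, as well as two rules that fall outside all of these, and asked whether the number of generalized rules obtainable by this proof method is limited.

In the derivations considered in these papers, only the variables of the given problem are used. Probabilistic arguments, however, often introduce new variables, such as the conditional copies studied in [1]. In this paper, Bolt's question is answered for derivations with such auxiliary variables. Two results are proved.

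The first result (Theorem 1) concerns the multiinformation method itself. The semi-graphoid rules for overlapping sets and three explicit extension rules derive all rules that the method can prove, and no other rules with disjoint triplets. The extension rules are justified through polymatroids, and the variables they introduce need not exist for a given distribution.

The second result (Theorem 2) does not depend on a proof method, and its auxiliary variables exist for every distribution with finite ranges. There is a fixed finite system of sound rules over which every family of rules that an algorithm can list follows from one ordinary rule. This rule is sound exactly when the family is. The implication problem is undecidable [10,12], so the set of all sound rules cannot be listed. By Theorem 2, lack of enumerability is the only obstacle to a finite system that remains when auxiliary variables are allowed.

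New attributes were used by Hannula and Kontinen [7] to obtain a finite axiomatization in the relational setting, with inclusion dependencies as a second kind of statement. Likewise, the finite axiomatizations of enumerable theories by Kleene and by Craig and Vaught [4] need additional predicates. Here independence is the only kind of statement, which makes Theorem 2 closer in form to Higman's embedding theorem for groups [9]. Li [11] encoded arithmetic by independence statements, using negations and alternating quantifiers that rules do not provide. The proof of Theorem 1 adapts von Neumann's construction of dimension from perspectivity [18]. The proof of Theorem 2 builds on the coding of groups and endomorphisms by Herrmann [8], Matúš [14] and Li [12].

## 2. Preliminaries

### 2.1. Triplets and the semi-graphoid rules

All random variables have finite ranges, and values of probability zero are discarded. A finite set of variables is identified with its joint variable, the empty set is a constant, and $AB$ denotes $A\cup B$. The triplet $\langle A,B\mid C\rangle$ states that $A$ and $B$ are independent given $C$. Its sets may be empty and may overlap. If they do not overlap, the triplet is *disjoint*.

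The notation $A\perp B$ abbreviates $\langle A,B\mid\emptyset\rangle$. The notation $A\preceq C$ abbreviates $\langle A,A\mid C\rangle$, which says that $A$ is a function of $C$. If $A\preceq C$ and $C\preceq A$, the sets are *equivalent*, written $A\equiv C$.

The semi-graphoid rules for arbitrary sets are (cf. [5]):

- $A0$: $\ \to\ \langle A,B\mid BC\rangle$
- $A1$: $\langle A,B\mid C\rangle\ \leftrightarrow\ \langle B,A\mid C\rangle$
- $A2$: $\langle AB,C\mid D\rangle\ \leftrightarrow\ \langle A,C\mid BD\rangle\wedge\langle B,C\mid D\rangle$

Their standard consequences are used freely. The relation $\preceq$ is a preorder with unions as suprema, and equivalent sets may be exchanged in a triplet. In $\langle A,B\mid C\rangle$, the set $A$ may be replaced by any $A'\preceq AC$. If each set of a sequence is independent of the union of its predecessors, then the sets are mutually independent. Furthermore,

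$$\langle A,B\mid C\rangle\wedge A\preceq BC\ \to\ A\preceq C,\tag{1}$$

since the premises give $\langle A,AB\mid C\rangle$.

### 2.2. Rules with auxiliary variables

A *pattern* is a finite conjunction of triplets. An *ordinary rule* has a pattern as its premise and one triplet as its consequent. More generally, a *rule* has the form

$$\varphi(A_1,\dots,A_k)\ \to\ \exists Y_1,\dots,Y_s:\ \psi(A_1,\dots,A_k,Y_1,\dots,Y_s)$$

for patterns $\varphi$ and $\psi$. It is *sound* if every distribution satisfying $\varphi$ can be extended with variables $Y_1,\dots,Y_s$ so that $\psi$ holds.

A rule is applied by substituting finite sets of available variables for the $A_i$ in such a way that all premises have already been obtained. The triplets of $\psi$ are then added, with new variables for the $Y_j$. An ordinary rule is *derivable* from a system if its consequent is reached from its premises in finitely many applications.

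Rules derivable from sound rules are sound. Indeed, at each step the $Y_j$ can be drawn conditionally on the $A_i$, which leaves the distribution of the earlier variables unchanged.

### 2.3. Multiinformation and polymatroids

For a disjoint triplet $\tau=\langle A,B\mid C\rangle$ over a finite set $V$, let $u_\tau=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}$, where the $\delta_S$, $S\subseteq V$, are unit vectors. The inner product of $u_\tau$ with the multiinformation function is the conditional mutual information. It is non-negative, and it vanishes exactly when $\tau$ holds.

An ordinary rule with disjoint triplets is a *multiinformation rule* if there is an identity

$$u_{\tau_1}+\dots+u_{\tau_m}=u_{\sigma_1}+\dots+u_{\sigma_l}\tag{2}$$

in which the $\tau_i$ are premises, repetitions allowed, the $\sigma_j$ are disjoint triplets, and $\sigma_1$ is the consequent. Such rules are sound, and they define the structural semi-graphoids [22]. The rules of [2,3] are all of this kind, when each direction and each consequent is taken separately.

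A *polymatroid* is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. It *satisfies* $\langle A,B\mid C\rangle$ if $h(AC)+h(BC)=h(ABC)+h(C)$. The triplets satisfied by a polymatroid are closed under $A0$ to $A2$.

**Lemma 1.** *If an ordinary rule with disjoint triplets is not a multiinformation rule, then some polymatroid satisfies its premises but not its consequent.*

**Proof.** Let $\sigma_1$ be the consequent. Consider the cone generated by all $u_\sigma$ and by the $-u_\tau$ for premises $\tau$. If it contained $-u_{\sigma_1}$, the coefficients could be chosen rational, and clearing denominators would give (2). By Farkas' lemma there is thus a set function $M$ with $M\cdot u_\sigma\ge0$ for all $\sigma$, with equality for the premises and strict inequality for $\sigma_1$. For large $c$, the function $h(S)=M(\emptyset)-M(S)+c|S|$ is the required polymatroid. □

## 3. Three rules that replace the multiinformation method

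Let $A\sim_E B$ abbreviate the pattern

$$A\perp E\ \wedge\ B\perp E\ \wedge\ A\preceq BE\ \wedge\ B\preceq AE .$$

One may think of $A$ as a message, of $B$ as a key of the same length, and of $E$ as the ciphertext. The system $\mathcal E$ consists of $A0$ to $A2$ and the following rules:

- $E1$: $\ \to\ \exists Z:\ Z\preceq A\ \wedge\ Z\perp B\ \wedge\ A\preceq BZ$
- $E2$: $\ \to\ \exists K,E:\ A\sim_E K\ \wedge\ K\perp D$
- $E3$: $A\sim_E B\ \wedge\ B\sim_F C\ \to\ \exists G:\ A\sim_G C\ \wedge\ G\preceq AC$

Rule $E1$ is a qualitative form of Slepian–Wolf coding, and $Z$ is called a *compression of $A$ given $B$*. Rule $E2$ provides a one-time pad, and $E3$ combines two ciphers. The system is not sound in the sense of Section 2.2. For example, $E2$ with $D=A$ requires $A$ to be uniform. It does have the corresponding property for polymatroids.

**Lemma 2.** *A polymatroid that satisfies the premises of an application of $E1$, $E2$ or $E3$ extends to a polymatroid that satisfies the consequents.*

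**Proof.** For a polymatroid $h$, a set $T$ and $0\le t\le h(T)$, the formula

$$h(zS)=\min\{h(S)+t,\ h(TS)\}$$

extends $h$ to a polymatroid with one new element $z$. This is the principal extension, see [15]. It has $h(z)=t$ and $z\preceq T$. For every set $S$ with $h(TS)-h(S)=t$, the formula gives $z\perp S$ and $T\preceq Sz$.

For $E1$, take $T=A$ and $t=h(AB)-h(B)$.

For $E3$, note that $A\sim_E B$ gives $h(A)+h(E)=h(ABE)=h(B)+h(E)$. The premises thus imply $h(A)=h(C)$. Take $T=AC$ and $t=h(AC)-h(A)$.

For $E2$, first add $K$ with $h(KS)=h(S)+h(A)$ for all $S$. Then $h(K)=h(A)$, and $E$ is added as in the case of $E3$. □

For the converse, let $\mathcal I$ be a set of triplets of finite subsets of a possibly infinite set of variables. Suppose that $\mathcal I$ is *closed*: it is closed under $A0$ to $A2$, and the variables required by every applicable instance of $E1$ to $E3$ exist. In the next two lemmas, all statements refer to membership of $\mathcal I$.

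Write $A\sim B$ if $A\sim_E B$ for some $E$. This relation is symmetric, it holds with $E=\emptyset$ whenever $A\equiv B$, and it is transitive by $E3$. The class $[A]$ is called the *size* of $A$.

**Lemma 3.** *The sizes form a commutative monoid with zero $[\emptyset]$, in which $[A]+[B]=[AB]$ whenever $A\perp B$. If $x+[R]+y=x$ for some sizes $x,y$, then $R\preceq\emptyset$.*

**Proof.** By $E2$, every size has a representative independent of any given finite set. To see that addition is well defined, let $A\sim A'$, $B\sim B'$, $A\perp B$ and $A'\perp B'$. Choose $K\sim A$ with $K\perp ABA'B'$, and then $L\sim B$ with $L\perp ABA'B'K$. The sets $A,B,K,L$ are mutually independent, so $AK\perp BL$.

By $E3$, with a trivial second premise, there are $E\preceq AK$ and $F\preceq BL$ with $A\sim_E K$ and $B\sim_F L$. Hence $AKE\perp BLF$. It follows that $A,E,B,F$ are mutually independent, and so are $K,E,L,F$. Therefore $AB\sim_{EF}KL$. In the same way $A'B'\sim KL$, so $AB\sim A'B'$. The monoid laws follow by choosing mutually independent representatives.

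For the last claim, choose $B$ of size $y$ with $B\perp R$, and $A$ of size $x$ with $A\perp RB$. Then $ARB\sim_E A$ for some $E$. This gives $\langle R,E\mid A\rangle$ and $R\preceq AE$, so $R\preceq A$ by (1). Since $R\perp A$, a second use of (1) gives $R\preceq\emptyset$. □

**Lemma 4.** *For every triplet $\tau=\langle A,B\mid C\rangle$ there is a variable $R_\tau$ with*

$$[AC]+[BC]=[ABC]+[C]+[R_\tau],$$

*such that $\tau\in\mathcal I$ if and only if $R_\tau\preceq\emptyset$.*

**Proof.** Let $Z$ be a compression of $A$ given $C$, let $Z'$ be a compression of $Z$ given $BC$, and let $R=R_\tau$ be a compression of $Z$ given $Z'$. Then $AC\equiv CZ$, $ABC\equiv BCZ'$ and $Z\equiv Z'R$. Hence

$$[AC]=[C]+[Z],\qquad [ABC]=[BC]+[Z'],\qquad [Z]=[Z']+[R],$$

which gives the identity.

Suppose that $\tau\in\mathcal I$. Then $\langle Z,B\mid C\rangle$ and $Z\perp C$, so $Z\perp BC$. As $Z'\preceq Z$, this gives $\langle Z,BC\mid Z'\rangle$, and (1) gives $Z\preceq Z'$. Thus $R\preceq Z'$ and $R\perp Z'$, so $R\preceq\emptyset$.

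Conversely, if $R\preceq\emptyset$, then $Z\equiv Z'$ and so $Z\perp BC$. Hence $\langle Z,B\mid C\rangle$, and $A\preceq CZ$ gives $\tau$. □

**Theorem 1.** *An ordinary rule with disjoint triplets is derivable from $\mathcal E$ if and only if it is a multiinformation rule.*

**Proof.** If it is not a multiinformation rule, take the polymatroid of Lemma 1. By Lemma 2 it can be extended along any derivation so that it satisfies all derived triplets. The consequent is therefore never derived.

Now suppose that (2) holds. Starting from the premises, apply the rules in such an order that every applicable instance is eventually used. The result is a closed set $\mathcal I$, each member of which has a finite derivation.

For $\tau=\langle A,B\mid C\rangle$ put $p(\tau)=[ABC]+[C]$ and $n(\tau)=[AC]+[BC]$. When its negative terms are moved to the other side, (2) is an equality of two multisets of sets. Therefore

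$$\sum_i p(\tau_i)+\sum_j n(\sigma_j)=\sum_i n(\tau_i)+\sum_j p(\sigma_j).$$

By Lemma 4, $n(\tau_i)=p(\tau_i)$ and $n(\sigma_j)=p(\sigma_j)+[R_{\sigma_j}]$. With $x=\sum_i p(\tau_i)+\sum_j p(\sigma_j)$, the equality becomes $x+\sum_j[R_{\sigma_j}]=x$. Lemma 3 gives $R_{\sigma_1}\preceq\emptyset$, and Lemma 4 gives $\sigma_1\in\mathcal I$. □

In particular, $\mathcal E$ derives all instances of the rules $G2$a, $G2$b and $G3$ to $G7$ of [2,3], the rules $A8$ and $A9$ of [2], and any generalization of these that the same method may prove.

## 4. One ordinary rule for each generalized rule

A family of ordinary rules is *enumerable* if some algorithm lists its members. The instances of a generalized rule form such a family. So do all multiinformation rules together.

**Theorem 2.** *There is a finite system $\mathcal B$ of sound rules with the following property. From an algorithm that lists a family $\mathcal G$ of ordinary rules, one can compute a single ordinary rule $\rho$ such that*

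1. *every member of $\mathcal G$ is derivable from $\mathcal B\cup\{\rho\}$;*
2. *$\rho$ is sound if and only if all members of $\mathcal G$ are sound.*

The system will store the variables of a rule in a list, check the premises one at a time, and verify that the rule belongs to $\mathcal G$.

The main difficulty comes from products. The *product* of two tuples $(X_1,\dots,X_r)$ and $(X'_1,\dots,X'_r)$, taken independent, is $(X_1X'_1,\dots,X_rX'_r)$. Every pattern is preserved by products. A pattern that describes one list therefore also describes a product of different lists, and the rules must be sound for these as well. This is achieved by first fixing a decomposition into independent components that all given variables respect, and then reasoning in every component separately.

### 4.1. Splittings and lists

A class of tuples is *definable* if there is a pattern $\varphi(X,Y)$ such that $X$ belongs to the class exactly when its distribution has an extension satisfying $\varphi$. The variables $Y$ are *hidden*.

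A class is *effective* if some algorithm lists parameter-free first-order formulas over the ordered field of reals, each describing a set of distributions on given finite ranges, such that the class consists of the tuples with one of these distributions, up to equivalence of the entries. The following tool is proved in Appendix A.

**Lemma 5.** *An effective class that contains the constant tuple and is closed under products is definable.*

A *splitting* is a triple $p=(\Omega,\Gamma,S)$ for which there are $m\ge0$, non-constant variables $\Omega_1,\dots,\Omega_m$ and fair bits $b_1,\dots,b_m$, all mutually independent, with

$$\Omega\equiv\Omega_1\cdots\Omega_m,\qquad \Gamma\equiv b=(b_1,\dots,b_m),\qquad S\equiv\big(b,(\Omega_k)_{k:\,b_k=1}\big).$$

For each value of $\Gamma$, the variable $S$ becomes a function of $\Omega$. These $2^m$ functions are ordered by $\preceq$ as the subsets of $\{1,\dots,m\}$ are ordered by inclusion. So, up to their numbering, $p$ determines the *components* $\Omega_k$, the event $b=0$ and the events $b=e_k$, where $e_k$ is the $k$th unit vector.

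A variable $A$ *splits over* $p$ if $A\equiv A_1\cdots A_m$ with $A_k\preceq\Omega_k$. The $A_k$ are determined up to equivalence, as is seen by fixing the values of the other components. Conditional mutual information is additive over independent components. Hence, if $A,B,C$ split over $p$,

$$\langle A,B\mid C\rangle\iff\langle A_k,B_k\mid C_k\rangle\ \text{ for all }k.\tag{3}$$

A *code* over $p$ is a pair of variables $L=(T,F)$ with two properties:

- given $b=0$, both $T$ and $F$ are constant;
- given $b=e_k$, the variable $T$ is independent of $\Omega$, its values have pairwise different probabilities, and $F$ is a function of $\Omega_k$ and $T$.

In component $k$, the code denotes the non-empty list of the functions $F(\cdot,t)$ of $\Omega_k$, ordered by decreasing probability of $t$. Any choice of one such list per component is denoted by a code in a suitable extension of the distribution.

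A list $L$ also serves as a name for the number $|L|$, defined as its length minus one. Its entries are numbered from $0$. For a number $n$, let $L[n]$ be the joint variable of the entries whose positions carry a $1$ in the binary expansion of $n$. Entries beyond the end of the list count as constants.

Fix a computable numbering of the finite sequences of triples of numbers, with $0$ for the empty sequence. Through binary expansions, an ordinary rule over variables $X_0,X_1,\dots$ is described by a number $n$ for its premises and a triple $(i,j,l)$ for its consequent. Four enumerable relations on numbers are needed:

- $D_0(n,n')$ and $D_1(n,n')$ state that $n'=2n$ and $n'=2n+1$, respectively;
- $\mathrm{App}(n,i,j,l,n')$ states that sequence $n'$ is sequence $n$ followed by $(i,j,l)$;
- $\mathrm{Univ}(e,n,i,j,l)$ states that algorithm $e$ lists the rule described by $n$ and $(i,j,l)$.

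Finitely many enumerable relations can be defined as relations in the least model of a finite set of definite Horn clauses over zero and successor [13]. Fix such a set $\Pi$ for these four relations. By adding variables, it is arranged that zero and successor occur only in premises of the forms $n=0$ and $n'=n+1$. All relations of the least model are enumerable.

The predicates below have $p$ as an additional argument. Each states that $p$ is a splitting, that its arguments $L,L',N,\dots$ are codes, that its argument $A$ splits over $p$, and that the given condition holds *in every component*.

| Predicate | Condition |
|---|---|
| $\mathrm{Split}(A)$, $\mathrm{List}(L)$ | none |
| $\mathrm{Zero}(N)$ | $N$ has one entry |
| $\mathrm{Cons}(A,L,L')$ | up to equivalence of entries, $L'$ is $A$ followed by $L$ |
| $\mathrm{Ent}(L,N,A)$ | $A\equiv L[\,\lvert N\rvert\,]$ |
| $\mathrm{Sat}(L,N)$ | $\langle L[i],L[j]\mid L[l]\rangle$ for all $(i,j,l)$ in sequence $\lvert N\rvert$ |
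| $Q(N_1,\dots,N_r)$, for each relation $Q$ of $\Pi$ | $Q(\lvert N_1\rvert,\dots,\lvert N_r\rvert)$ |

Finally, $\mathrm{Coarser}(p,p')$ states that $p$ and $p'$ are splittings of the same $\Omega$ and that each component of $p$ is a function of a component of $p'$.

**Lemma 6.** *All these predicates are definable.*

**Proof.** They hold for constant tuples, with $m=0$.

The product of two splittings is a splitting whose components are those of both factors. The product of two codes is a code over it and denotes the same lists. The reason is that on an event $b=e_k$ the bits of the other factor are all zero, so the code of that factor is constant. Products of split variables also keep their components. All predicates are thus closed under products.

For effectiveness, fix the ranges and the support of a tuple. The support has finitely many partitions, so all candidates for the bits, the components and the ordered lists can be enumerated. For each candidate, what remains are polynomial equations and inequalities with integer coefficients in the probabilities and, for $Q$, an enumerable condition on the lengths. Lemma 5 applies. □

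### 4.2. The rule system

Fix a defining pattern for each predicate. In the rules below, each occurrence of a predicate stands for its pattern, with its own hidden variables. These are additional set symbols in a premise and auxiliary variables in a consequent. Such a rule is sound whenever the stated implication between the predicates is true.

The system $\mathcal B$ starts with three rules for splittings:

- $B1$: $\ \to\exists\Gamma,S:\ \mathrm{Split}_p(\emptyset)$, where $p=(\Omega,\Gamma,S)$
- $B2$: $\mathrm{Split}_p(\emptyset)\to\exists\Gamma',S':\ \mathrm{Coarser}(p,p')\wedge\mathrm{Split}_{p'}(A)$, where $p=(\Omega A,\Gamma,S)$ and $p'=(\Omega A,\Gamma',S')$
- $B3$: $\mathrm{Coarser}(p,p')\wedge\mathrm{Split}_p(A)\to\mathrm{Split}_{p'}(A)$

In the remaining rules all predicates share one $p$, which is omitted. Let $\Theta$ abbreviate

$$\mathrm{Sat}(L,N)\wedge\mathrm{Ent}(L,I,A)\wedge\mathrm{Ent}(L,J,B)\wedge\mathrm{Ent}(L,K,C).$$

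- $B4$: $\mathrm{Split}(\emptyset)\to\exists N:\ \mathrm{List}(N)\wedge\mathrm{Zero}(N)$
- $B5$: $\mathrm{List}(L)\wedge\mathrm{Split}(A)\to\exists L':\ \mathrm{List}(L')\wedge\mathrm{Cons}(A,L,L')$
- $B6$: $\mathrm{List}(L)\wedge\mathrm{Zero}(N)\to\mathrm{Ent}(L,N,\emptyset)\wedge\mathrm{Sat}(L,N)$
- $B7$: $\mathrm{Ent}(L,N,B)\wedge\mathrm{Cons}(A,L,L')\wedge D_0(N,N')\to\mathrm{Ent}(L',N',B)$
- $B8$: $\mathrm{Ent}(L,N,B)\wedge\mathrm{Cons}(A,L,L')\wedge D_1(N,N')\to\mathrm{Ent}(L',N',AB)$
- $B9$: $\Theta\wedge\langle A,B\mid C\rangle\wedge\mathrm{App}(N,I,J,K,N')\to\mathrm{Sat}(L,N')$

In addition, $\mathcal B$ has one rule for each clause of $\Pi$. In it, every number variable $n$ becomes a code $N$ with premise $\mathrm{List}(N)$. The premise $n=0$ becomes $\mathrm{Zero}(N)$, and $n'=n+1$ becomes $\mathrm{Cons}(\emptyset,N,N')$.

**Lemma 7.** *The rules of $\mathcal B$ are sound.*

**Proof.** For $B1$ and $B2$, take the splitting with a single component, or with none if the variable to be split is constant. For $B3$, group the components of $A$ according to the components of $p'$.

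In the other rules, $p$ determines the components and the denotation of every argument, so each component can be checked separately. Rules $B4$ and $B5$ hold because all choices of lists have codes. Rule $B6$ holds by the conventions for the number $0$. If $L'$ is $A$ followed by $L$, then $L'[2n]\equiv L[n]$ and $L'[2n+1]\equiv A\,L[n]$, which gives $B7$ and $B8$. Rule $B9$ follows from (3). The clauses of $\Pi$ are true in its least model. □

**Proof of Theorem 2.** Let algorithm $e$ list $\mathcal G$, and let $\rho$ be the ordinary rule

$$\mathrm{Zero}(E_0)\wedge\bigwedge_{i<e}\mathrm{Cons}(\emptyset,E_i,E_{i+1})\wedge\mathrm{Univ}(E_e,N,I,J,K)\wedge\Theta\ \to\ \langle A,B\mid C\rangle .$$

Consider a member of $\mathcal G$ over $V=\{X_0,\dots,X_{v-1}\}$. A predicate counts as derived when its pattern has been derived for some choice of the hidden variables. The derivation has four stages.

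*The splitting.* Apply $B1$ with $\Omega=V$. For each $X_i$ in turn, apply $B2$ with $A=X_i$, and carry the earlier statements over to the new splitting by $B3$. This gives one $p$ with $\mathrm{Split}(\emptyset)$ and $\mathrm{Split}(X_i)$ for all $i$. This $p$ is kept from now on.

*The numbers.* Rules $B4$ and $B5$ give as many codes $N_0,N_1,\dots$ as needed, with $\mathrm{List}(N_i)$, $\mathrm{Zero}(N_0)$ and $\mathrm{Cons}(\emptyset,N_i,N_{i+1})$. Every fact in the least model of $\Pi$ has a finite proof from the clauses. It can therefore be derived for the corresponding codes.

*The list.* Put $L_v=N_0$, and use $B5$ to obtain $\mathrm{Cons}(X_i,L_{i+1},L_i)$ for $i=v-1,\dots,0$. Rule $B6$ gives $\mathrm{Ent}(L_v,N_0,\emptyset)$. By descending induction with $B7$ and $B8$, one obtains $\mathrm{Ent}(L_0,N_a,A)$ for every $A\subseteq V$, where $a=\sum_{X_i\in A}2^i$.

*The premises.* Rule $B6$ gives $\mathrm{Sat}(L_0,N_0)$. One application of $B9$ for each premise gives $\mathrm{Sat}(L_0,N_n)$, where $n$ describes the sequence of premises. Since algorithm $e$ lists the rule, the required instance of $\mathrm{Univ}$ is derivable. Now $\rho$ yields the consequent.

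This proves the first claim. With Lemma 7 it also shows that all members of $\mathcal G$ are sound if $\rho$ is.

Conversely, let all members of $\mathcal G$ be sound, and let a distribution satisfy the premises of $\rho$. In component $k$ one has $|E_e|=e$, so $N,I,J,K$ describe a member of $\mathcal G$, which may depend on $k$. By $\mathrm{Sat}$, the entries of $L$ in this component satisfy its premises. They thus satisfy its consequent, which is $\langle A_k,B_k\mid C_k\rangle$ by $\mathrm{Ent}$. As this holds for every $k$, (3) gives $\langle A,B\mid C\rangle$. □

**Corollary 1.** *A set of ordinary rules is derivable from a finite system of sound rules with auxiliary variables if and only if it is contained in an enumerable set of sound ordinary rules.*

**Proof.** The rules derivable from such a system are sound and enumerable. The converse is Theorem 2. □

For example, if the set theory ZFC is consistent, then one finite sound system derives every ordinary rule whose soundness is provable in ZFC. These rules are enumerable. They are also sound, since the existence of a counterexample on given ranges is a sentence about the real field, and such a sentence is provable when true [23].

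Overlapping triplets are not essential to Theorem 2. Call a system *disjoint* if all its triplets are disjoint and its rules are applied only to pairwise disjoint, possibly empty, sets. The following proposition is proved in Appendix B.

**Proposition 1.** *For families $\mathcal G$ with disjoint triplets, Theorem 2 holds with a disjoint system $\mathcal B\cup\{\rho\}$.*

## 5. Conclusions and future research

In this paper it was shown that, with auxiliary variables, the multiinformation method amounts to finitely many rules. The semi-graphoid rules and three extension rules describe it exactly. More generally, every enumerable family of sound rules follows from one sound ordinary rule over a fixed finite sound system. Studený's obstacle to a finite rule system thus disappears when auxiliary variables are admitted, whereas the obstacle of undecidability remains.

The patterns behind $\mathcal B$ are very large, and it would be useful to have a short sound system that derives all multiinformation rules. The results also leave open whether the conditional copies of [1], together with finitely many ordinary rules, suffice for this purpose.

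## Appendix A. Proof of Lemma 5

Definability is preserved by conjunction and by existential quantification, since hidden variables can be drawn conditionally on the arguments of their pattern. The proof successively defines vector spaces, random endomorphisms, random bit vectors and random elements of finite algebras. Sections A.1 and A.2 adapt constructions of [8,12,14], with endomorphisms that are allowed to be random.

### A.1. Frames

**Lemma 8.** *Let $W,b,c$ be independent, with $b,c$ uniform on a finite vector space over $\mathbb F_2$. Suppose that*

$$Y\preceq Wb,\quad Y\perp W,\quad b\preceq YW,\qquad Y'\preceq Wc,\quad c\preceq Y'W,\quad Y'\preceq(Y,b+c).$$

*Then $Y\equiv b+\sigma(W)$ for some function $\sigma$.*

**Proof.** The pairs $(W,b)$ with $Y=y$ form the graph of a function $\sigma_y$ on the whole range of $W$. For every vector $z$, the variable $Y'$ is constant on the graph of $\sigma_y+z$, viewed as a set of pairs $(W,c)$. Since $c\preceq Y'W$, two such graphs that meet coincide. Hence the $\sigma_y$ differ by constants. □

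A *$k$-frame* is a family of variables $U_s$, $0\ne s\in\mathbb F_2^k$, in which variables with linearly independent indices are independent and $U_{s+t}\preceq U_sU_t$ for $s\neq t$. This is a pattern. A *labelling* consists of a finite vector space $\mathbb V$ over $\mathbb F_2$ and independent uniform $u_1,\dots,u_k\in\mathbb V$ with $U_s\equiv\sum_i s_iu_i$.

**Lemma 9.** *Every 3-frame has a labelling. For $k\ge4$, a labelling of the first $k-1$ coordinates of a $k$-frame extends to the whole frame.*

**Proof.** For jointly possible values $a,b,c$ of $U_s,U_t,U_{s+t}$, one has $\Pr(a)\Pr(b)=\Pr(a)\Pr(c)=\Pr(b)\Pr(c)$. All pairs $(a,b)$ occur, so all variables are uniform on the same number $q$ of values.

Let $k=3$, and write indices as subsets. The level sets of $U_{ij}$, $i<j$, are the graphs of $q$ bijections from the range of $U_i$ to that of $U_j$, with exactly one graph through each pair. Call this set of bijections $\Sigma_{ij}$. From $U_{13}\preceq U_{12}U_{23}$ it follows that $\Sigma_{23}\Sigma_{12}\subseteq\Sigma_{13}$.

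Identify the three ranges along one member of $\Sigma_{12}$ and one of $\Sigma_{23}$. The three sets then coincide and form a regular permutation group. Labelling the ranges by this group gives $U_i\equiv u_i$ and $U_{ij}\equiv u_ju_i^{-1}$.

The variable $U_{123}$ is unchanged when any two of the $u_i$ are multiplied on the right by the same element. It thus has the same value at $(1,1,1)$, $(g,g,1)$, $(g,1,g^{-1})$ and $(1,1,g^{-2})$. Since $U_3\preceq U_{123}U_{12}$, it follows that $g^2=1$ for all $g$. The group is therefore a vector space over $\mathbb F_2$, and the same invariance gives $U_{123}\equiv u_1+u_2+u_3$.

For the extension, apply Lemma 8 with $W=U_{e_k}$, $b=u_1$, $c=u_2$, $Y=U_{e_k+e_1}$ and $Y'=U_{e_k+e_2}$. Put $u_k=\sigma(W)$. As $W\preceq Yu_1$, the map $\sigma$ is injective, hence bijective. Let $s\ne0,e_1$ be an old index, with label $z$. Then $U_{e_k+s}$ is a function of $(u_k,z)$ and also of $(u_k+u_1,u_1+z)$. Evaluation at $u_1=u_k$ shows that it is a function of $u_k+z$. This function is injective because $z\preceq U_{e_k+s}u_k$. □

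### A.2. Operators

Fix a labelled 3-frame. The statements below hold for every labelling. An *operator* $(X,\alpha)$ consists of a variable $X$ independent of this frame, its *carrier*, and a function $\alpha$ of $X$ with values in $\mathrm{End}(\mathbb V)$.

Let $a,b,c$ be independent members of the frame or of an extension of it, with $X\perp abc$. The variable $\alpha[a,b]=(X,\,b+\alpha a)$ is an *edge* of the operator. Together with $X$, it determines the function $\alpha$. In a pattern, an operator is represented by $X$ and $\alpha[u_1,u_2]$.

**Lemma 10.** *The following are definable: being an edge with carrier $X$; ring equations between operators whose carriers are jointly independent of the frame; and the relation $XM\equiv(X,\alpha a)$, where $a,u_1,u_2$ are independent frame members that are jointly independent of $X$.*

**Proof.** To state that $Y$ is an edge on $(a,b)$, require $X\perp abc$, $X\preceq Y$, and the hypotheses of Lemma 8 with $W=a$, conditionally on $X$. Require also a variable $Y''$ with

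$$Y''\preceq Xcb,\qquad b\preceq XY''c,\qquad Y''\preceq(Y,a+c).$$

An edge satisfies this with $Y'=c+\alpha a$ and $Y''=b+\alpha c$. Conversely, fix a value of $X$. Lemma 8 gives $Y\equiv b+\alpha(a)$ for a function $\alpha$ with $\alpha(0)=0$. For all $y,z$, the variable $Y''$ is constant on the graph of $c\mapsto\alpha(c+z)+y$, and two such graphs that meet coincide. The graphs of $\alpha(c+z)+\alpha(z)$ and $\alpha(c)$ meet at $c=0$, so $\alpha$ is additive.

Let $X$ be the carrier of $\gamma$, and let the carriers of $\alpha,\beta,\gamma$ be jointly independent of $abc$. Then

$$\gamma=\beta\alpha\iff\gamma[a,c]\preceq X\,\alpha[a,b]\,\beta[b,c],$$
$$\gamma=\alpha+\beta\iff\gamma[a,b+c]\preceq X\,\alpha[a,b]\,\beta[a,c].$$

Indeed, $a$ is uniform given the variables on the right. Up to a function of these variables, the vector on the left is $(\gamma+\beta\alpha)a$ in the first case and $(\gamma+\alpha+\beta)a$ in the second.

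The edges of the identity operator are frame members. With $\beta=1$ or $\alpha=1$, the first equivalence therefore states that edges on $(a,b)$ and $(a,c)$, or on $(b,c)$ and $(a,c)$, belong to the same operator. This defines all required edges from those on $(u_1,u_2)$, and hence all ring equations.

Finally, $XM\equiv(X,\alpha a)$ holds exactly when $M\preceq Xa$ and $XMu_2\equiv(\alpha[a,u_2],u_2)$. □

An operator $(X,\alpha)$ is *full* if $X\equiv\alpha$ and $\alpha$ is uniform on the algebra of all endomorphisms that are diagonal in some fixed basis of $\mathbb V$. This algebra has $|\mathbb V|$ elements.

**Lemma 11.** *Being full is definable.*

**Proof.** Require an extension to a 5-frame with new basis members $v\equiv X$ and $w$, and operators $(w,\beta)$ and $(v+w,\gamma)$ with

$$\alpha^2=\alpha,\qquad\beta^2=\beta,\qquad\alpha\beta=\beta\alpha,\qquad\gamma=\alpha+\beta.$$

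For $i,j\in\{0,1\}$ put $\alpha_i=\alpha+i$ and $\beta_j=\beta+j$. Require variables $M_{ij}\preceq vw$ such that $(M_{ij},\alpha_i\beta_j)$ is an operator and

$$(w,M_{ij})\equiv(w,\beta_jv),\qquad (v,M_{ij})\equiv(v,\alpha_iw),$$
$$(v+w,M_{ij})\equiv\big(v+w,\,(1+\alpha_i+\beta_j)v\big).\tag{4}$$

By Lemma 10 these conditions are definable. For a full operator, identify $\mathbb V$ with $\mathbb F_2^n$ and choose $v$ with $\alpha=\mathrm{diag}(v)$. The conditions then hold with $\beta=\mathrm{diag}(w)$ and the coordinatewise products $M_{ij}=(v+i)(w+j)$.

Conversely, assume the conditions. The equation $\alpha(v)+\beta(w)=\gamma(v+w)$ gives $\alpha(v)=Q+\Lambda(v)$ and $\beta(w)=P+\Lambda(w)$, with $Q=\alpha(0)$, $P=\beta(0)$ and $\Lambda$ additive. The other equations show that $P$, $Q$ and all $\Lambda(v)$ are commuting idempotents, so they are diagonal in a common basis. It remains to prove that $\ker\Lambda=0$. Then $\alpha$ is an injective function of $v$, and it takes all $|\mathbb V|$ diagonal values.

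If $(P+j)\delta=0$, then $M_{0j}(\delta,0)=M_{0j}(0,0)$. As $\alpha\beta_j$ is a function of $M_{0j}$, this gives $\Lambda(\delta)(P+j)=0$. Applying this to the two terms of $\delta=P\delta+(1+P)\delta$ gives $\Lambda(P\delta)=\Lambda(\delta)P$ for every $\delta$. So $\ker\Lambda$ is invariant under $P$, and by symmetry under $Q$.

If $\ker\Lambda\ne0$, it therefore contains some $\delta\ne0$ with $(Q+i)\delta=(P+j)\delta=0$ for suitable $i,j$. Since $\alpha(\delta)=Q$, the first two equivalences in (4) give

$$M_{ij}(0,0)=M_{ij}(\delta,0)=M_{ij}(\delta,\delta).$$

However, $(1+Q+i+P+j)\delta=\delta\ne0$, so the third gives $M_{ij}(0,0)\neq M_{ij}(\delta,\delta)$. This is a contradiction. □

### A.3. Bit vectors and algebras

**Lemma 12.** *Consider a finite list of conditions on random elements $x_1,\dots,x_r$ of the ring $\mathbb F_2^n$. Each condition is a triplet, or says that an element is constant or uniform, or is an equation built from the ring operations and symbols for coordinate permutations. Then the tuples entrywise equivalent to a solution, for some $n$ and some permutations, form a definable class.*

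**Proof.** Give a name to every subterm. For each permutation symbol $\pi$, add a uniform element $x$ and the element $\pi(x)$ to the list.

Require a frame, a full operator $(T,\tau)$ and operators $(X_i,\xi_i)$, where the frame, $T$ and the tuple of all $X_i$ are mutually independent. Require also $\xi_i\tau=\tau\xi_i$, and full operators $(T_i,\xi_i+\tau)$ with $X_i\preceq TT_i$.

Let $\mathbb D\cong\mathbb F_2^n$ be the range of $\tau$. Every value of $\xi_i$ commutes with all of $\mathbb D$, so it lies in $\mathbb D$. Moreover, $X_i$ is a function of $(\tau,\xi_i)$ and is independent of $\tau$, so $X_i\equiv\xi_i$. Conversely, all random elements of $\mathbb F_2^n$ can be represented in this way.

Triplets and constancy are now imposed on the $X_i$, ring equations by Lemma 10, and uniformity by Lemma 11. For each $\pi$, take operators $P,P'$ with constant carriers and $PP'=1$, and read $\pi(\xi)$ as $P\xi P'$. The added elements ensure that this conjugation maps $\mathbb D$ into itself. It is thus a ring automorphism of $\mathbb D$, that is, a coordinate permutation. Every coordinate permutation arises in this way. □

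**Lemma 13.** *Consider a finite list of conditions on random elements of an algebra with a given finite signature. Each condition is a triplet or an equation, or says that an element is uniform. Then the tuples entrywise equivalent to a solution, in some algebra whose order is a power of two, form a definable class.*

**Proof.** The conditions are translated into those of Lemma 12. Take a constant $c$ and let the universe be $c\mathbb F_2^n$. Its elements satisfy $x=cx$, and its uniform elements are the $cy$ with $y$ uniform.

For each operation symbol $f$ of arity $a$, take a constant $d$ and permutations $\lambda,\mu,\pi_0,\dots,\pi_a$, and put

$$\Phi(y)=y+d\big(1+\lambda(y)\mu(y)\big).$$

Require $y\preceq\Phi(y)$ for a uniform $y$, which says that $\Phi$ is a bijection. Express $x_0=f(x_1,\dots,x_a)$ by the existence of $z$ with

$$\Phi(z)=\pi_1(x_1)+\dots+\pi_a(x_a),\qquad x_0=c\,\pi_0(z).$$

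In any solution this defines one total operation on the universe, the same at all occurrences of $f$.

Conversely, an operation on $\mathbb F_2^m$ is computed by an acyclic circuit of input nodes, zero nodes and NAND gates, with $m$ distinct output nodes. It may be assumed that each node is the left input of at most one gate and the right input of at most one gate. Indeed, the gates $\mathrm{NAND}(x,1)$ and $\mathrm{NAND}(1,x)$ give two copies of the negation of $x$, and repeating this gives any number of copies of $x$.

For large $n$, identify the nodes with coordinates, and let all other coordinates be zero nodes. Let $c$ mark the first $m$ coordinates and let $d$ mark the gates. Let $\lambda$ and $\mu$ move the two inputs of each gate to that gate. Let $\pi_i$ move the first $m$ coordinates to the $i$th block of inputs, and let $\pi_0$ move the outputs to the first $m$ coordinates. Then $\Phi$ is triangular in a topological order, hence bijective, and the equations describe the evaluation of the circuit. □

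### A.4. Effective classes

Let $\mathcal C$ be a class as in Lemma 5.

*Step 1: templates.* A *template* consists of a finite set $S$, maps $h_1,\dots,h_r$ on $S$, and a non-empty finite list of quadruples $(E_1,E_2,E_3,E_4)$ of subsets of $S$. A random element $x$ of $S$ *fits* if, for every quadruple, $E_1$ and $E_2$ have equal probability and $E_3$ and $E_4$ are independent. It then *yields* the tuple $(h_1(x),\dots,h_r(x))$.

Some algorithm lists templates that together yield exactly $\mathcal C$, up to equivalence. To see this, apply quantifier elimination [23] to the formulas for $\mathcal C$, and replace each inequality $g>0$ by the alternatives $kg-1\ge0$, $k=1,2,\dots$. This lists $\mathcal C$ by finite systems of inequalities $f\ge0$ with integer coefficients.

Since the probabilities $p_z$ of the outcomes sum to one, each $f$ in a system can be written as

$$f=\sum_{z=(z_1,\dots,z_d)}(a_z-b_z)\,p_{z_1}\cdots p_{z_d},$$

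with common $d,M\ge1$ and integers $0\le a_z,b_z\le M$. Let $Z=(Z_1,\dots,Z_d)$ consist of independent copies of the tuple, and let $U$ be uniform on $\{1,\dots,M\}$ and independent of $Z$. Then $f\ge0$ holds exactly when some extension has a bit $J_f$ with

$$\Pr(U\le a_Z,\ J_f=1)=\Pr(U\le b_Z).$$

All requirements on $x=(Z,U,(J_f)_f)$ are equalities of probabilities or independences of events. They form a template, in which $h_i$ reads the $i$th entry of $Z_1$.

*Step 2: one equational theory.* Consider finite algebras $\mathbb A$ with constants $0\ne1$, unary operations $h_i$ and binary operations $\epsilon_1,\dots,\epsilon_4$. Such an algebra *represents* a template if there are surjections $\kappa:\mathbb A\to S$ and $\kappa'$ from $\mathbb A$ onto the list of quadruples, such that:

- the operation $h_i$ has the same level sets as the template's $h_i$ composed with $\kappa$;
- $\epsilon_l(t,x)$ is $1$ if $\kappa(x)$ lies in the $l$th set of $\kappa'(t)$, and is $0$ otherwise.

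Every template is represented by algebras of all sufficiently large orders. The algebras representing a template that is written out within $|\mathbb A|$ steps form an isomorphism-closed class in NP. By Fagin's theorem [6], such a class consists of the reducts of the finite models of a first-order sentence. After replacing relations by operations and adding Skolem functions, this is a universal sentence $\theta$ about algebras.

Following McKenzie [16], $\theta$ is now turned into equations. Add an operation $q$, intended as the *switch*: $q(x,y,u,v)$ is $u$ if $x=y$, and is $v$ otherwise. The switch expresses truth values of equations and Boolean connectives, so $\theta$ becomes an equation $t_\theta=1$. Write $u*v$ for $q(x,y,u,v)$. Let $\Delta$ consist of $t_\theta=1$ and

$$q(x,x,u,v)=u,\qquad q(x,y,x,y)=y,\qquad q(0,1,u,v)=v,$$
$$u*u=u,\qquad (u*v)*w=u*w=u*(v*w),$$
$$f(u_1,\dots,u_a)*f(v_1,\dots,v_a)=f(u_1*v_1,\dots,u_a*v_a)\quad\text{for every operation }f.$$

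Finite models of $\theta$, equipped with the switch, satisfy $\Delta$.

Conversely, fix $x,y$ in a model of $\Delta$. The last two lines say that $*$ is a decomposition operation: the relations $u*v=v$ and $u*v=u$ are congruences, and the algebra is the direct product of the two quotients [17, Section 4.4]. In a non-trivial directly indecomposable model, $*$ is thus a projection. By the first line, it is the first projection exactly when $x=y$, and $0\ne1$. Hence $q$ is the switch and $\theta$ holds. So every finite model of $\Delta$ is a product $\mathbb A_1\times\dots\times\mathbb A_m$, $m\ge0$, of algebras with a switch that represent listed templates.

*Step 3: the conditions.* Apply Lemma 13 to the following list. The equations of $\Delta$ hold for independent uniform elements, and hence identically. The elements $x,s,t$ are independent, $s$ and $t$ are uniform, $x_i=h_i(x)$ for all $i$, and

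$$\langle\, q(s,0,x,0),\ q(s,0,0,x)\mid s\,\rangle,$$
$$\langle\, q(s,0,\epsilon_1(t,x),\epsilon_2(t,x)),\ s\mid t\,\rangle,\qquad \langle\,\epsilon_3(t,x),\ \epsilon_4(t,x)\mid t\,\rangle .$$

All elements except $x_1,\dots,x_r$ are quantified existentially.

A tuple in $\mathcal C$ is yielded by a listed template. Represent this template by a model of $\theta$ whose order is a large power of two, add the switch, and lift the fitting element to $x$. The first triplet holds since, given $s$, one of its two elements is constant. The other two hold since the element fits.

Conversely, take a solution in $\mathbb A_1\times\dots\times\mathbb A_m$. The set of coordinates in which $s$ is zero ranges over all subsets, so the first triplet makes the coordinates of $x$ mutually independent. For every $t$, comparison of $s=0$ and $s=1$ in the second triplet shows that $\epsilon_1(t,x)$ and $\epsilon_2(t,x)$ have the same distribution. The third shows that $\epsilon_3(t,x)$ and $\epsilon_4(t,x)$ are independent. The image of each coordinate of $x$ thus fits the template of its factor. Hence $(x_1,\dots,x_r)$ is a product of $m$ members of $\mathcal C$, or is constant if $m=0$, and so it belongs to $\mathcal C$. □

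## Appendix B. Proof of Proposition 1

Overlaps are removed by working with several copies of each variable, a device also used for the implication problem in [12].

First rewrite each rule of $\mathcal B\cup\{\rho\}$ in terms of the regions $A_0,\dots,A_k$ of the Venn diagram of its set symbols. Here $A_0$ stands for all other variables present in the derivation. The rule then needs to be applied only to partitions of the present variables, with empty blocks allowed.

Represent each variable $X$ by three variables $X^1,X^2,X^3$, and put $A^a=\{X^a:X\in A\}$. Let $\mathrm{Tw}(A_0,\dots,A_k)$ consist of all triplets $\langle A_i^a,R\mid A_i^b\rangle$ with $a\ne b$, where $R$ is the union of the other $3k+1$ sets.

*The meaning of* $\mathrm{Tw}$. The double Markov property states that $\langle X,R\mid Y\rangle$ and $\langle Y,R\mid X\rangle$ imply $\langle XY,R\mid W\rangle$, where $W$ is the finest common function of $X$ and $Y$. It holds because the conditional distribution of $R$ is constant on each connected component of the support of $(X,Y)$.

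Assume $\mathrm{Tw}$ and let $\{a,b,c\}=\{1,2,3\}$. By $\langle A_i^a,A_i^b\mid A_i^c\rangle$, a common function of two copies is also a function of the third. So the three pairs have the same finest common function $A_i^\circ$, called the *core*. The double Markov property and $A2$ show that each $A_i^a$ is independent of all other sets given its core.

The entropy of a collection of copies is therefore the joint entropy of their cores plus the terms $H(A_i^a\mid A_i^\circ)$. These terms cancel in the conditional mutual information of a disjoint triplet. Hence such a triplet holds for copies exactly when it holds for their cores.

*The translated rules.* For a pattern $\varphi$, let $\varphi^*$ replace each $\langle A,B\mid C\rangle$ by the disjoint triplet $\langle A^1,B^2\mid C^3\rangle$. The rule $\varphi\to\exists Y_1,\dots,Y_s:\psi$ is translated as

$$\mathrm{Tw}(A_0,\dots,A_k)\wedge\varphi^*\ \to\ \exists (Y_j^a)_{j,a}:\ \mathrm{Tw}(A_0,\dots,A_k,Y_1,\dots,Y_s)\wedge\psi^*.$$

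The translation of a sound rule is sound: draw the $Y_j$ conditionally on the cores, and let their three copies be equal. An ordinary rule remains ordinary, since its consequent $\mathrm{Tw}$ repeats a premise and can be dropped.

Three kinds of sound rules are added:

- $A1$ and $A2$ for disjoint sets, and $\to\langle\emptyset,A\mid B\rangle$;
- a rule that introduces two copies $Y,Y'$ of a set $A$, with consequents $\langle A,DY'\mid Y\rangle$ and its images under the permutations of $A,Y,Y'$;
- under the premise $\mathrm{Tw}(D,A,B,C)$, both directions of $\langle A^1,B^1\mid C^1\rangle\leftrightarrow\langle A^1,B^2\mid C^3\rangle$.

*The translated derivation.* Put $X^1=X$ for the given variables, and introduce their copies one variable at a time, with $D$ the set of all other variables present. The invariant is that, once $X$ has its copies, $X^a$ is derived to be independent of all remaining variables given $X^b$.

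Weak union and contraction, the two directions of $A2$, turn this invariant into $\mathrm{Tw}$ for any partition. When a rule adds a set $Y$ of new variables, its consequents yield $\langle X^a,Y\mid O\rangle$ for every earlier represented $X$, where $O$ consists of all old variables other than $X^a$. Contraction with the old statement restores the invariant for $X$. For the newly represented variables, the invariant is among the consequents.

The given premises can thus be translated, the derivation of Theorem 2 can be followed step by step, and its consequent can be translated back. If $\mathcal G$ is sound, then so are $\rho$ and its translation. The converse follows from derivability. □
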